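# Limits of Generalized Advantage Estimation for Certified Safe Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe reinforcement learning (RL) methods such as constrained update projection (CUP) combine a safety bound with the generalized advantage estimator (GAE), whose parameter $\lambda<1$ reduces variance. We ask how much of this reduction survives when the bound is computed from samples and must be valid in every environment. We study a fixed candidate policy in a time-layered MDP with horizon $H$ and $S$ states, given $n$ on-policy episodes. Suppose $n\ge H^2$ and $S\ge12H^2$; weaker conditions are given in the text.

1. On an MDP that mixes in one step, with the exact critic supplied, every valid upper confidence bound on the cost surrogate must pay the standard error of GAE with trace length $1/(1-\lambda)\asymp\ell_\star$. Here $\ell_\star\asymp\min\{H,1+\sqrt{S/n}\}$ if the policy changes only at the first step, and $\ell_\star\asymp\min\{H,1+S/(nH)\}$ if it changes along the whole episode.
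2. This remains true if the critic is promised to be accurate to $0.01$ at every state.
3. A certificate that replaces $\lambda$ by averaging over episodes that meet is valid on every MDP of this form. It attains the lower bound up to logarithms when the mixing time and the critic error are bounded.

Thus, in the worst case over rapidly mixing MDPs, the certifiable gain over Monte Carlo disappears at about $S=nH^2$ states.

## 1 Introduction

Safe RL asks an agent to improve its reward while keeping a cost below a limit [Altman, 1999]. A common approach bounds the change in cost by a surrogate function plus a penalty, and accepts an update only if this bound is small enough [Achiam et al., 2017].

Yang et al. [2022] base CUP on a version of this bound written with GAE [Schulman et al., 2016]. Their aim is to have the small variance of $\lambda<1$ together with a rigorous safety guarantee. For $0<\lambda<1$ their penalty grows with the number of states. The guarantee concerns exact expectations, whereas the algorithm uses sample averages and a learned critic.

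With an exact critic, the expected GAE is the advantage for every $\lambda$. The benefit of $\lambda<1$ is therefore statistical. So is its risk, since an error in the critic biases the estimate. To see how far a guarantee of this kind can be improved, we must ask what can be certified from samples.

In Section 3, Theorem 1 gives a lower bound for every sound certificate in finite-horizon layered MDPs. It has two features.

**(i)** It holds on an instance where estimation is easy. The chain forgets its state in one step, the critic is exact, and GAE with $\lambda=0$ is unbiased. The loss arises because the data cannot confirm these facts.

**(ii)** It quantifies the role of the number of states. When $n\ge H^2$ and $S\ge12nH^2$, no sound certificate improves on the Monte Carlo standard error on this instance by more than a constant factor.

In Section 4, we construct the *pooled-trace certificate* (PTC). It first computes advantages by averaging over episodes that occupy the same state. It then tests whether the empirical Markov chain mixes. Theorem 2 shows that PTC is sound with no assumption on coverage, mixing or critic accuracy. Theorem 3 shows that it matches the lower bound up to logarithms when the mixing time and critic error are bounded. This includes the range $nH\ll S\ll nH^2$, where most states are never visited.

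## 2 Preliminaries

We consider a finite MDP with horizon $H\ge2$. Its state space is a disjoint union $\mathcal S=\mathcal S_0\cup\dots\cup\mathcal S_{H-1}$, with $s_t\in\mathcal S_t$ and a single terminal state $s_H$. Costs $c_t=c(s_t,a_t)$ lie in $[0,1]$, and $J^c(\pi)=\mathbb E_\pi\sum_{t<H}c_t$.

A discount factor $\gamma$ can be folded into the costs. This leaves our upper bounds unchanged. If $\gamma\ge1-1/H$, it changes the lower bounds only by a constant factor.

The current policy is $\mu$, and $V$ and $A$ are its cost value and cost advantage functions. Expectations are under $\mu$ unless marked otherwise. The candidate policy $\pi$ uses only actions that $\mu$ can take, and for known $\eta_t\le1$,
$$x_t:=\frac{\pi(a_t|s_t)}{\mu(a_t|s_t)}-1\in[-\eta_t,\eta_t],\qquad K:=\sum_t\eta_t^2 .$$
The KL divergence from $\pi$ to $\mu$ at step $t$ is then at most $\eta_t^2$.

The MDP has *mixing time at most $\tau$* if, whenever $t+\tau<H$, the laws of $s_{t+\tau}$ under $\mu$ from any two states of $\mathcal S_t$ are within total variation distance $1/2$.

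### 2.1 Surrogate Function and GAE

The cost difference and its surrogate [Kakade and Langford, 2002] are
$$\Delta=J^c(\pi)-J^c(\mu),\qquad L=\sum_t\mathbb E_{s_t\sim\mu,\;a\sim\pi(\cdot|s_t)}[A(s_t,a)].$$
They agree to first order. Appendix A gives the standard argument for
$$|\Delta-L|\le\tfrac H2\sqrt{K(e^K-1)},\tag{1}$$
and shows that $\Delta=L$ if the policies differ only at step $0$.

A *critic* is any function $\varphi:\mathcal S\to[0,H]$, with $\varphi(s_H)=0$. Its TD error is $\delta_t=c_t+\varphi(s_{t+1})-\varphi(s_t)$. GAE sets
$$\hat A_t=\delta_t+\lambda\hat A_{t+1},\qquad \hat A_H=0.\tag{2}$$
It estimates $L$ by the average $\hat L_\lambda$ of $\sum_tx_t\hat A_t$ over the episodes. We call $\ell_\lambda=\min\{H,1/(1-\lambda)\}$ the *trace length*. Monte Carlo is the case $\lambda=1$.

### 2.2 Safety Certificates

We observe $n$ independent episodes of $\mu$. The candidate and the critic are fixed before these episodes are drawn.

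A *certificate* is a possibly randomized statistic $U\in\mathbb R\cup\{+\infty\}$. It is *sound* if
$$\mathbb P(U\ge L)\ge3/4$$
for every initial distribution and transition kernel on the given layered state space. Its *margin* is $U-L$. Soundness for $\Delta$ is defined in the same way. An update can be certified not to raise the cost only if its true decrease in cost covers the margin.

## 3 Lower Bounds on the Certified Margin

### 3.1 Additional Notation

A *$(k,\eta)$-update* is a candidate with $\eta_t=\eta$ for $t<k$ and $\eta_t=0$ afterwards. For a bound $S$ on $|\mathcal S|$, define
$$T=\min\Big\{H,\sqrt{S/n}\Big\},\qquad \ell_\star=1+T\min\{1,T/k\},\qquad \varepsilon_\star=\eta\sqrt k\left(\sqrt{\frac{\ell_\star}{n}}+\frac Hn\right).\tag{3}$$
When $n\ge H^2$, the first term of $\varepsilon_\star$ dominates. We write $\lesssim$ for inequality up to a universal constant.

### 3.2 Main Results

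**Theorem 1 (Lower Bound).** *There is a universal $c_0>0$ with the following property. Let $1\le k\le H-1$, $\eta\in(0,1]$, $S\ge10H+2k^2$ and $n\ge\min\{k,T\}^2$. There are an MDP $M_0$ with at most $S$ states, two actions and mixing time $1$, a policy $\mu$, and a $(k,\eta)$-update with $L=\Delta=0$, such that the following hold when $\varphi$ is the exact value function of $M_0$.*

*(a) Every sound certificate satisfies $\mathbb P_{M_0}(U\ge c_0\varepsilon_\star)\ge5/8$.*

*(b) The same holds for certificates that are sound for $\Delta$, provided that $n\ge H^2$ or $k\eta^2\le1/2$.*

*(c) If $n\ge H^2$, both conclusions hold even when soundness is required only on MDPs with $\|V-\varphi\|_\infty\le0.01$.*

*Proof.* See Appendix B. ∎

The certificate may be designed with full knowledge of $M_0$. Thus a perfect but unverified simulator does not help either.

The scale $T$ arises as follows. Take a stretch of $m$ layers, each with a large multiple of $nm$ states. Most episodes cross it without meeting another episode. The state can then carry a hidden bit that is influenced by early actions and influences later costs, and the data will not reveal it. The stretch uses order $nm^2$ states, so $m$ can be of order $\sqrt{S/n}$.

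**Proposition 1 (Smallest Safe Trace Length).** *On $M_0$, the estimator $\hat L_\lambda$ is unbiased and has variance at most $\eta^2k\ell_\lambda/(4n)$. Suppose that $\hat L_\lambda+\hat w$ is sound, where $\hat w$ is any statistic satisfying $\hat w\le z\eta\sqrt{k\ell_\lambda/n}$ with probability at least $3/4$ on $M_0$, for some $z\ge0$. Then*
$$\ell_\lambda\ge\frac{c_0^2}{(1+z)^2}\,\ell_\star .$$

*Proof.* See Appendix B. ∎

So GAE plus a fixed number of standard errors is a valid safety test only if its trace length is at least of the following order.

| Update | Required trace length | Reaches $H$ when |
|---|---|---|
| First step only ($k=1$) | $\min\{H,\,1+\sqrt{S/n}\}$ | $S\gtrsim nH^2$ |
| Whole episode ($k=H-1$) | $\min\{H,\,1+S/(nH)\}$ | $S\gtrsim nH^2$ |

**Remark 1 (Relation to CUP).** Part (b) applies to any sample-based bound on the cost difference, whatever its surrogate and penalty. We do not use the $\lambda$-weighted inequalities of Yang et al. [2022]. As printed, their Proposition 2 reduces at $\lambda=1$ to $\Delta\le\mathbb E_{s_0,\,a\sim\pi}A(s_0,a)$, which fails if $\pi$ raises the cost only at later states. We use the ordinary surrogate $L$, which corresponds to the sample average in their implementation.

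## 4 PTC: Pooled-Trace Certificate

From now on, a per-episode quantity such as $x_t$ or $\delta_t$ also denotes the vector of its $n$ observed values. We use the inner product $\langle f,g\rangle=\frac1n\sum_if^ig^i$ and its norm $\|\cdot\|$.

Let $\Pi_t$ replace each coordinate $f^i$ by the average of $f$ over the episodes that are in state $s_t^i$ at time $t$. Let $\bar\Pi$ replace each coordinate by the average over all episodes. Both are orthogonal projections, and $\Pi_t\bar\Pi=\bar\Pi\Pi_t=\bar\Pi$.

### 4.1 Algorithm

PTC takes cut points $0=t_0<\dots<t_q=H$, fixed in advance. They divide time into blocks $[t_j,t_{j+1})$. Let $I_t=[t^-,t^+)$ be the union of the block containing $t$ and its adjacent blocks.

**Step 1: Pooled Estimation.** Replace $\lambda$ in (2) by a projection. Starting from $\hat e_H=0$, compute
$$\hat A_t=\delta_t+\hat e_{t+1},\qquad \hat e_t=\Pi_t\hat A_t,\qquad \hat L=\sum_t\langle x_t,\hat A_t\rangle .\tag{4}$$
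The vector $\hat e_t$ estimates the error of the critic at the visited states.

**Step 2: Mixing Test.** Let $\mathcal E$ be the event that
$$\big\|\Pi_{t_{j+1}}\Pi_{t_{j+1}-1}\cdots\Pi_{t_j}-\bar\Pi\big\|_{\rm op}\le\frac1{nH}\qquad\text{for }1\le j\le q-2.\tag{5}$$
Put $\Lambda=\log(400nH)$ and $D_t=\sum_{u\in I_t}\delta_u$, and define
$$\hat\Gamma=\sum_t\eta_t^2\big(\|D_t\|^2+\|\hat e_{t^-}\|^2+\|\hat e_t\|^2+\|\hat e_{t^+}\|^2\big),\qquad \hat w=C_0\sqrt\Lambda\left(\sqrt{\frac{\hat\Gamma}n}+\frac{\sqrt K H}{n}\right).$$
Output $U=\hat L+\hat w$ if $\mathcal E$ occurs, and $U=+\infty$ otherwise.

**Theorem 2 (Soundness).** *There is a universal constant $C_0$ such that, for every MDP, candidate and critic as in Section 2, every $n$, and every choice of cut points,*
$$\mathbb P\big(\mathcal E\text{ occurs and }|\hat L-L|>\hat w\big)\le1/10 .$$
*In particular, PTC is sound.*

*Proof.* See Appendix C. ∎

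Passing the test does not show that the true chain mixes, since it may contain traps that the data never reach. The proof needs only the variance of one unknown but fixed sum along the episode, and the empirical chain is enough to bound that variance.

**Theorem 3 (Matching Upper Bound).** *Suppose that $|\mathcal S|\le S$, the mixing time is at most $\tau$, and $\|V-\varphi\|_\infty\le2\tau$. There are cut points, depending only on $n$, $\tau$ and the layer sizes, such that for every $(k,\eta)$-update, with probability at least $3/4$,*
$$0\le U-L\le C_\tau\Lambda^{3/2}\varepsilon_\star .$$
*The constant $C_\tau$ depends only on $\tau$.*

*Proof.* See Appendix D. ∎

**Remark 2 (Optimal Margin).** In the parameter range of Theorem 1, consider the smallest margin that a sound certificate can guarantee on all MDPs with bounded mixing time and an exact critic. Theorems 1–3 show that it is $\varepsilon_\star$, up to a factor $O(\Lambda^{3/2})$. For $k=1$ this covers every $n$, and it concerns $\Delta$ itself.

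### 4.2 Practical Implementation

Step 1 takes $O(nH)$ operations once the episodes are grouped by state. Step 2 takes time polynomial in $n$ and $H$.

For confidence $1-\alpha$, split the episodes into an odd number $B\ge4\log(1/\alpha)$ of batches and output the median certificate. By Hoeffding's inequality, the median falls below $L$ with probability at most $e^{-0.32B}\le\alpha$.

If $\tau$ is unknown, try several sets of cut points, divide $\alpha$ among them, and take the smallest output. A single block always passes the test. Adding the right side of (1) gives a certificate for $\Delta$.

## 5 Related Work

**Performance difference bounds.** Kakade and Langford [2002], Achiam et al. [2017] and Yang et al. [2022] compare $\Delta$ with a population surrogate. Li et al. [2025] and Qi et al. [2026] improve the dependence on the horizon, and Yoon et al. [2026] use several importance ratios. Theorem 1(b) limits the sample-based form of any such bound.

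Thomas et al. [2015] obtain valid certificates from importance-weighted episodes, and Wang [2026] studies sequential certification from history-dependent logs. Our question is how much a certificate can gain from the Markov property.

**TD learning and Monte Carlo.** Baxter and Bartlett [2001] relate the bias of a short trace to the mixing time. The closest work to ours is Cheikhi and Russo [2023]. They show that the asymptotic error of TD advantage estimates is controlled by the time trajectories need to cross. Kallus and Uehara [2020] compare efficiency bounds with and without the Markov property, and Pan and Schölkopf [2026] study TD variance through control variates.

The finite-sample tabular evaluation bounds of Xie et al. [2019], Yin and Wang [2020] and Ren et al. [2021] require enough data to visit every relevant state. Estimating the true mixing time has the same requirement [Hsu et al., 2015]. Our bounds cover the range where most states are unseen. To our knowledge, neither the rate (3) nor a sound certificate attaining it was known.

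**Origins of the techniques.** The estimator (4) is the certainty-equivalence estimator, and its forward form is an expected eligibility trace [van Hasselt et al., 2021]. Grünewälder and Obermayer [2011] identify certainty equivalence in acyclic chains with the Rao–Blackwellization of Monte Carlo, which is the content of our Lemma 1. Our contribution to the algorithm is the test and the margin. The contraction argument in Appendix D follows the analysis of gossip averaging [Boyd et al., 2006].

That valid confidence intervals may be unable to adapt to easy instances is a classical phenomenon [Low, 1997]. We use the second-moment method [Ingster and Suslina, 2003] with random sign perturbations [Paninski, 2008]. Perturbing two unknown functions with shared signs is standard in functional estimation [Robins et al., 2009]. Hidden partitions of the states appear in the offline RL lower bounds of Foster et al. [2022] and Jia et al. [2024]. In our construction the hidden sign persists over time and a constant fraction of the episodes meet, so repeated states cannot be ignored.

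## 6 Conclusion

For a fixed candidate in a rapidly mixing layered MDP, we determined up to logarithms the worst-case margin of a sound bound on the cost surrogate. It equals the standard error of GAE at trace length $\ell_\star$, plus a term for events too rare to be observed.

The lower bound assumes $n\ge\min\{k,T\}^2$ and $S\ge10H+2k^2$, and we do not settle the rate outside this range. We have not optimized constants or logarithms. The upper bound does not cover candidates fitted on the certification data, or pooling across time in a time-homogeneous MDP.

## Appendix A. Preliminaries

### A.1 True TD Errors

Let $\mathcal F_t$ be generated by all episodes up to and including their states at time $t$. Put
$$\xi_t=c_t+V(s_{t+1})-V(s_t),\qquad e_t=V(s_t)-\varphi(s_t),$$
so that $\delta_t=\xi_t+e_t-e_{t+1}$. Both $x_t$ and $\xi_t$ have mean zero given $\mathcal F_t$.

Any sum of consecutive $\xi_t$ is a difference of two numbers in $[0,H]$, so it has absolute value at most $H$. The remaining cost of an episode lies in $[0,H]$. Orthogonality of martingale differences therefore gives
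$$\mathbb E\Big[\sum_{u\ge t}\xi_u^2\,\Big|\,\mathcal F_t\Big]\le H^2/4.\tag{6}$$
We also have
$$L=\mathbb E\sum_tx_t\xi_t=\mathbb E\Big[\Big(\sum_tx_t\Big)\Big(\sum_tc_t\Big)\Big].\tag{7}$$
In particular, $L$ is the derivative of $J^c(\mu+\theta(\pi-\mu))$ at $\theta=0$.

To prove (1), let $\omega_t=\prod_{u<t}(1+x_u)$. Then
$$\Delta=\mathbb E_\pi\sum_t\xi_t=\sum_t\mathbb E[\omega_tx_t\xi_t],\qquad \mathbb E(\omega_t-1)^2\le e^K-1 .$$
Subtracting (7) and applying Cauchy–Schwarz and (6) gives (1). If only $x_0$ is nonzero, then $\Delta=L$ because $\omega_0=1$.

### A.2 The Empirical Chain

Let $\mathcal N$ denote the counts $N(s,a,s')$ of the observed transitions, and let $N(s)$ be the number of visits to $s$. The *empirical chain* starts at $s\in\mathcal S_0$ with probability $N(s)/n$. From $s$, it draws $(a,s')$ with probability $N(s,a,s')/N(s)$. Write $\hat{\mathbb E}$ for its expectation.

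**Lemma 1.** *Given $\mathcal N$, each episode has the law of the empirical chain. If $f_t$ and $f_u$ are functions of the transitions at times $t$ and $u$, then*
$$\hat{\mathbb E}[f_u\,|\,s_t=s_t^i]=(\Pi_t\cdots\Pi_uf_u)^i\quad(t\le u),\qquad \hat{\mathbb E}[f_tf_u]=\langle f_t,\Pi_{t+1}\cdots\Pi_uf_u\rangle\quad(t<u).$$
*Moreover, $\mathcal E$ is determined by $\mathcal N$.*

*Proof.* The likelihood depends only on $\mathcal N$, so all ordered data sets with the same counts are equally likely. Build such a data set forward in time. First assign the initial states to the episodes. Then, at each state, assign its outgoing transitions to the episodes located there.

The number of possible assignments at each stage depends only on $\mathcal N$. Each assignment is therefore uniform given the earlier ones. This proves the first claim.

The two formulas follow by backward induction on $t$. Finally, the norm in (5) is the largest covariance, in the empirical chain, between unit-norm functions of $s_{t_j}$ and $s_{t_{j+1}}$. Hence it depends only on $\mathcal N$. ∎

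The relation $u\in I_t$ is symmetric. If $u>t$ and $u\notin I_t$, then $\Pi_u\cdots\Pi_{t+1}$ contains one of the products in (5). Thus on $\mathcal E$,
$$\|\Pi_u\cdots\Pi_{t+1}-\bar\Pi\|_{\rm op}\le1/(nH)\qquad(u>t,\ u\notin I_t).\tag{8}$$
The same bound holds for the transposed product.

### A.3 Probability Facts

We use three standard facts. The first two are from Hoeffding [1963].

- **(F1)** A centered variable $X$ with values in an interval of length $2a$ satisfies $\mathbb Ee^{\theta X}\le e^{\theta^2a^2/2}$.
- **(F2)** The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement.
- **(F3)** If $\mathbb Ee^{\theta X}\le e^{\theta^2/2}$ for all $\theta$, then $\mathbb Ee^{aX^2}\le(1-2a)^{-1/2}$ for $0\le a<1/2$. This follows by taking $\theta$ to be Gaussian.

**Lemma 2.** *Let $\bar Y$ be the average of $n$ independent copies of $Y\in[0,R]$. With probability at least $0.99$, $\mathbb EY\le2\bar Y+400R/n$.*

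*Proof.* We may assume $\mathbb EY>400R/n$. Since $\operatorname{Var}Y\le R\,\mathbb EY$, Chebyshev's inequality gives $\mathbb P(\bar Y<\mathbb EY/2)\le4R/(n\mathbb EY)\le0.01$. ∎

## Appendix B. Proofs of Theorem 1 and Proposition 1

**Step 1: Construct $M_0$.** The actions are $\pm1$. Let $\mu$ be uniform and $\pi(a|s_t)=(1+\eta_ta)/2$. Put
$$m=\lfloor T/40\rfloor,\qquad W=200nm,\qquad k_1=\min\{k,\lfloor H/2\rfloor\}\ge k/2 .$$

The *regular* states of layer $t$ are pairs $(j,y)$ with $y\in\{\pm1\}$, and they have cost $(1+y)/2$. The index $j$ ranges over $\{1,\dots,W\}$ if $1\le t\le2m$. It takes a single value in the other layers. Note that $2m\le H-1$.

There are also *spare* states:

- For $t<k_1$, there is one for each possible value of $a_0+\dots+a_{t-1}$, with cost $1/2$.
- For $t\ge k_1$, there is one for each $g\in\{-1,0,1\}$, with cost $(1+g)/2$.

The number of states is at most $800nm^2+5H+k^2\le S/2+S/2$.

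In $M_0$, the initial state and every next state are uniform over the regular states of their layer, whatever the current state and action. Hence the mixing time is $1$ and $L=\Delta=0$. Let $P_0$ be the law of the $n$ episodes.

Suppose that $P_1$ is the law of the data under a mixture of MDPs, each with $L\ge\varepsilon$, and that $\mathrm{TV}(P_0,P_1)\le1/8$. A sound certificate satisfies $P_1(U\ge\varepsilon)\ge3/4$, so
$$P_0(U\ge\varepsilon)\ge5/8.\tag{9}$$
The same argument applies to $\Delta$. We give three such alternatives. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, it suffices to show $1+\chi^2(P_1\|P_0)\le1.05$.

**Step 2: Construct the hidden-bit alternative.** Assume $T\ge40$, so that $m\ge T/80$. Let $k'=\min\{k,m\}$ and $\epsilon=1/200$. Define $\theta,\beta>0$ by
$$k'\theta^2=m\beta^2=\epsilon/\sqrt n .$$
Since $n\ge k'^2$, we have $k'\theta\le1$. Put $\theta_t=\theta\mathbf 1\{t<k'\}$ and $\kappa_t=1-\theta_t$.

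For $1\le t\le2m$, draw labelings $\psi_t:\{1,\dots,W\}\to\{\pm1\}$ independently and uniformly among those with sum zero. Write $b_t=\psi_t(j_t)$ and $b_0=0$.

The MDP $M_\psi$ differs from $M_0$ only in the transitions out of regular states at times $0\le t<2m$:

- The next index is $j$ with probability $\frac1W\big(1+\psi_{t+1}(j)(\kappa_tb_t+\theta_ta_t)\big)$.
- Given that index, $y_{t+1}$ has mean $\beta b_{t+1}$ if $t+1>m$, and mean $0$ otherwise.

These are valid Markov transitions, because the labelings are balanced and $b_t$ is a function of $s_t$.

Under $\pi$ we have $\mathbb E_\pi b_{t+1}=\kappa_t\mathbb E_\pi b_t+\theta_t\eta$. Thus $J^c(\pi)$ is affine in $\eta$, and for every $\psi$,
$$L=\Delta=\frac{m\beta\eta}2\big(1-(1-\theta)^{k'}\big)\ge\frac{m\beta\eta k'\theta}4=\frac\eta{800}\sqrt{\frac{k'm}n}\gtrsim\eta\sqrt{\frac{T\min\{k,T\}}n}.\tag{10}$$

**Step 3: Compute the second moment.** The likelihood ratio of one episode is
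$$\mathcal L_\psi=\prod_{t=0}^{2m-1}\big(1+b_{t+1}(\kappa_tb_t+\theta_ta_t)\big)\prod_{t=m+1}^{2m}(1+\beta b_ty_t).$$
For an independent copy $\psi'$, the mixture satisfies
$$1+\chi^2=\mathbb E_{\psi,\psi'}Z^n,\qquad Z=\mathbb E_{M_0}[\mathcal L_\psi\mathcal L_{\psi'}].$$

Fix $\psi$ and $\psi'$. Put $u_t=b_tb'_t$ and $r_t=\frac1W\sum_j\psi_t(j)\psi_t'(j)$. Under $M_0$, the variables $b_1,\dots,b_{2m},u_1,\dots,u_{2m}$ are independent. Each $b_t$ is a uniform sign, each $u_t$ is a sign with mean $r_t$, and $u_0=0$.

Averaging over $y_t$ turns the two cost factors into $1+\beta^2u_t$. Averaging over $a_t$ turns the two transition factors into
$$(1+\kappa_tb_tb_{t+1})(1+\kappa_tb_tb_{t+1}u_tu_{t+1})+\theta_t^2u_{t+1}.$$
For $t\ge1$, the products $b_tb_{t+1}$ are independent uniform signs. Averaging over them gives
$$Z=\sum_{u\in\{\pm1\}^{2m}}\ \prod_{t=0}^{2m-1}\frac{1+u_{t+1}(\kappa_t^2u_t+\theta_t^2)}2\ \prod_{t=1}^{2m}(1+r_tu_t)\prod_{t=m+1}^{2m}(1+\beta^2u_t).$$

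Since $\kappa_t^2+\theta_t^2\le1$, the first product is the law of a Markov chain on signs. Denote its expectation by $\tilde{\mathbb E}$. This law does not depend on the labelings, and
$$0\le\tilde{\mathbb E}u_t\le k'\theta^2=\epsilon/\sqrt n .$$

Take $n$ independent copies $u^1,\dots,u^n$ of this chain, and set $X_t=n^{-1/2}\sum_iu_t^i$. Using $1+v\le e^v$,
$$Z^n\le\tilde{\mathbb E}\exp\Big(\sqrt n\sum_{t=1}^{2m}\big(r_tX_t+\beta^2|X_t|\big)\Big).$$

We now average over the labelings. The $r_t$ are independent. Each is the mean of $W/2$ draws without replacement from a balanced set of signs. By (F1) and (F2), $\mathbb Ee^{vr_t}\le e^{v^2/W}$. Since $n/W=\sqrt n\beta^2=\epsilon/m$,
$$1+\chi^2\le\tilde{\mathbb E}\exp\Big(\frac\epsilon m\sum_{t=1}^{2m}(X_t^2+|X_t|)\Big)\le\max_t\tilde{\mathbb E}\exp\big(2\epsilon(X_t^2+|X_t|)\big).$$
The last step is Jensen's inequality over $t$.

Let $X_t^\circ=X_t-\tilde{\mathbb E}X_t$. Since $|\tilde{\mathbb E}X_t|\le\epsilon$,
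$$X_t^2+|X_t|\le\tfrac32X_t^2+\tfrac12\le3(X_t^\circ)^2+1 .$$
By (F1) and (F3),
$$1+\chi^2\le e^{2\epsilon}(1-12\epsilon)^{-1/2}<1.05 .$$

**Step 4: Construct the one-step alternative.** Modify $M_0$ so that $y_{t+1}$ has mean $\beta'a_t$ for $t<k$, where $\beta'=1/(5\sqrt{nk})$. Then $1+\chi^2=(1+\beta'^2)^{nk}\le e^{1/25}<1.05$, and
$$L=\Delta=\frac{k\eta\beta'}2=\frac\eta{10}\sqrt{\frac kn}.\tag{11}$$

**Step 5: Construct the rare alternative.** Modify $M_0$ so that an episode starts in the spare state of layer $0$ with probability $p=1/(8n)$. It then stays among the spare states. These compute $\Sigma=a_0+\dots+a_{k_1-1}$ and retain $g=\operatorname{sign}\Sigma$. The total variation distance from $P_0$ is at most $np=1/8$.

Since $\mathbb E\Sigma^4\le3k_1^2$, Hölder's inequality gives $\mathbb E|\Sigma|\ge\sqrt{k_1/3}$. By (7),
$$L=\tfrac12\,p\,(H-k_1)\,\eta\,\mathbb E|\Sigma|\gtrsim\eta\sqrt k\,H/n.\tag{12}$$
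Also $\Delta=\frac12p(H-k_1)\mathbb E_\pi g$. If $k\eta^2\le1/2$, symmetry gives
$$\mathbb E_\pi g=(1-\eta^2)^{k_1/2}\,\mathbb E\sinh\big(|\Sigma|\operatorname{artanh}\eta\big)\ge\eta\,\mathbb E|\Sigma|/\sqrt2 ,$$
so $\Delta\ge L/\sqrt2$.

**Step 6: Combine the alternatives.** We have $k\ell_\star=k+T\min\{k,T\}$. If $T<40$, this is at most $41k$, and Step 2 is not needed. Applying (9) to the largest available bound among (10), (11) and (12) proves (a). It also proves (b) when $k\eta^2\le1/2$.

If $n\ge H^2$, then $H/n\le\sqrt{\ell_\star/n}$, and Step 5 is not needed. The remaining alternatives have $\Delta=L$, which completes (b).

In Step 4, the value function of $\mu$ equals $\varphi$. In Step 2, only $m$ layers have a biased cost. Since $m\le H/40\le\sqrt n/40$,
$$\|V-\varphi\|_\infty\le\frac{m\beta}2=\frac12\sqrt{\frac m{200\sqrt n}}<0.01 .$$
This proves (c). ∎

**Proof of Proposition 1.** On $M_0$, we have $\delta_u=y_{u+1}/2$ for $u\le H-2$, and $\delta_{H-1}=0$. The variables $a_ty_{u+1}$ are centered and orthonormal. Hence $\mathbb E\hat L_\lambda=0$ and
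$$\operatorname{Var}\hat L_\lambda=\frac{\eta^2}{4n}\sum_{t<k}\sum_{u=t}^{H-2}\lambda^{2(u-t)}\le\frac{\eta^2k\ell_\lambda}{4n}.$$
By Chebyshev's inequality and the assumption on $\hat w$, the bound $\hat L_\lambda+\hat w\le(1+z)\eta\sqrt{k\ell_\lambda/n}$ holds with probability at least $1/2$. This event intersects the event of probability at least $5/8$ in Theorem 1(a). The claim follows. ∎

## Appendix C. Proof of Theorem 2

Define the population quantities
$$\Gamma=\sum_t\eta_t^2\Big(\sum_{u\in I_t}\mathbb E\xi_u^2+\mathbb Ee_t^2\Big),\qquad \zeta=\frac{KH^2}n .$$
We first bound the error in terms of $\Gamma$, and then bound $\Gamma$ from the data. The proof uses eight events, each with probability at least $0.99$.

**Step 1: Decompose the error.** Since $\Pi_te_t=e_t$, recursion (4) gives $\hat e_t-e_t=\Pi_t(\xi_t+\hat e_{t+1}-e_{t+1})$. Therefore
$$\hat e_t-e_t=\sum_{u\ge t}\Pi_t\cdots\Pi_u\xi_u.\tag{13}$$
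Substitute $\hat A_t=\xi_t+e_t+(\hat e_{t+1}-e_{t+1})$ into $\hat L$. This gives
$$\hat L-L=(\bar F-L)+\sum_u\langle z_u,\xi_u\rangle+\sum_t\langle x_t,e_t\rangle,\tag{14}$$
where $\bar F$ is the sample mean of $F=\sum_tx_t\xi_t$, and
$$z_u=\sum_{t<u}\Pi_u\cdots\Pi_{t+1}x_t$$
is $\mathcal F_u$-measurable.

**Step 2: Bound the first term.** Put $f_t=x_t\xi_t$, and let $\hat v=\|F-\bar\Pi F\|^2$ be the sample variance of $F$. The mean $\bar F$ is determined by $\mathcal N$. By Lemma 1, $\mathbb E[\hat v|\mathcal N]$ is therefore the variance of $F$ in the empirical chain. We expand it into covariances.

For $u\in I_t$, the covariance of $f_t$ and $f_u$ is at most
$$\|f_t\|\|f_u\|\le\tfrac12\big(\eta_t^2\|\xi_u\|^2+\eta_u^2\|\xi_t\|^2\big).$$
For $u\notin I_t$, it is at most $\|f_t\|\|f_u\|/(nH)$ on $\mathcal E$, by (8). Hence on $\mathcal E$,
$$\mathbb E[\hat v|\mathcal N]\le\sum_t\eta_t^2\sum_{u\in I_t}\|\xi_u\|^2+\frac K{nH}\sum_u\|\xi_u\|^2 .$$
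The event $\mathcal E$ is determined by $\mathcal N$, so (6) gives $\mathbb E[\hat v\mathbf 1_{\mathcal E}]\le\Gamma+\zeta$. By the inequalities of Markov and Chebyshev, each of the following holds with probability at least $0.99$:
$$\hat v\mathbf 1_{\mathcal E}\le100(\Gamma+\zeta),\qquad(\bar F-L)^2\le100\operatorname{Var}(F)/n.\tag{15}$$

It remains to compare $\operatorname{Var}F$ with $\hat v$. Let $Q=\sum_t\xi_t^2$ for one episode. Mark the successive times at which the running sum has grown by at least $H^2$ since the previous mark. By (6), each further mark occurs with conditional probability at most $1/4$. The growth between marks is less than $2H^2$. Thus for every integer $j\ge0$,
$$\mathbb P(Q\ge2jH^2)\le4^{-j},\qquad\mathbb E(Q-2jH^2)_+\le3H^24^{-j}.$$

We have $F^2\le KQ$ and $L^2\le KH^2/4$, so $(F-L)^2\le2KQ+KH^2$. Take $j=\lceil\log n\rceil$ and $R=(4j+1)KH^2$. Then $\mathbb E\big((F-L)^2-R\big)_+\le6\zeta$.

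Apply Lemma 2 to $\min\{(F-L)^2,R\}$. With probability at least $0.99$,
$$\operatorname{Var}F\le2\hat v+2(\bar F-L)^2+400R/n+6\zeta .$$
If $n\ge400$, then (15) bounds the second term by $\operatorname{Var}(F)/2$, and it can be moved to the left. If $n<400$, we have directly $\operatorname{Var}F\le KH^2/4\le100\zeta$. In both cases, on $\mathcal E$ and these three events,
$$(\bar F-L)^2\lesssim(\Gamma+\Lambda\zeta)/n.\tag{16}$$

**Step 3: Bound the second term.** Fix $u$ and put $K_u=\sum_{t\in I_u}\eta_t^2$. Split $z_u$ into a near part, from $t\in I_u$, and a far part, from $t\notin I_u$.

The near part equals $h_u$, where
$$h_0=0,\qquad h_{t+1}=\Pi_{t+1}\big(h_t+\mathbf 1\{t\in I_u\}x_t\big).$$
Averaging coordinates cannot increase $\sum_ie^{\theta h^i}$. Also $h_t$ is $\mathcal F_t$-measurable. Induction and (F1) therefore give
$$\mathbb E\sum_ie^{\theta h_u^i}\le n\,e^{\theta^2K_u/2}.$$
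So all coordinates of the near part are at most $\sqrt{2\Lambda K_u}$ in absolute value, except with probability $2ne^{-\Lambda}$.

On $\mathcal E$, inequality (8) shows that the far part differs from $\sum_{t<u,\,t\notin I_u}\bar\Pi x_t$, in each coordinate, by at most
$$\sqrt n\sum_t\frac{\eta_t}{nH}\le\sqrt{K/n}.$$
By (F1), the entries of this constant vector are at most $\sqrt{2\Lambda K/n}$ in absolute value, except with probability $2e^{-\Lambda}$.

A union bound over $u$ leaves failure probability at most $4nHe^{-\Lambda}=0.01$. Outside this failure event, $\mathcal E$ implies
$$|z_u^i|\le Z_u:=\sqrt{2\Lambda K_u}+2\sqrt{2\Lambda K/n}\qquad\text{for all }i,u .$$

Let $\tilde z_u^i=z_u^i\mathbf 1\{|z_u^i|\le Z_u\}$, which is $\mathcal F_u$-measurable. Given $\mathcal F_u$, the $\xi_u^i$ are independent and centered. By (6) and the symmetry of the windows,
$$\mathbb E\Big(\sum_u\langle\tilde z_u,\xi_u\rangle\Big)^2\le\frac1n\sum_uZ_u^2\,\mathbb E\xi_u^2\lesssim\frac{\Lambda(\Gamma+\zeta)}n .$$
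Chebyshev's inequality gives a fifth event of probability at least $0.99$. On $\mathcal E$ and the two events of this step,
$$\Big(\sum_u\langle z_u,\xi_u\rangle\Big)^2\lesssim\Lambda(\Gamma+\zeta)/n.\tag{17}$$

**Step 4: Bound the third term.** In each episode, $\sum_tx_te_t$ is a sum of martingale differences with variance at most $\Gamma$. With probability at least $0.99$,
$$\Big(\sum_t\langle x_t,e_t\rangle\Big)^2\le100\,\Gamma/n.\tag{18}$$

**Step 5: Bound $\Gamma$ from the data.** The per-episode variable
$$Y=\sum_t\eta_t^2\Big(\big(\textstyle\sum_{u\in I_t}\xi_u\big)^2+e_t^2\Big)$$
lies in $[0,2KH^2]$ and has mean $\Gamma$. Also $\sum_{u\in I_t}\xi_u=D_t-e_{t^-}+e_{t^+}$. By Lemma 2, with probability at least $0.99$,
$$\Gamma\lesssim\zeta+\sum_t\eta_t^2\big(\|D_t\|^2+\|e_{t^-}\|^2+\|e_t\|^2+\|e_{t^+}\|^2\big).\tag{19}$$

Let $\nu_t=e_t/\|e_t\|$, with $\nu_t=0$ if $e_t=0$. Put $G_t=\langle\nu_t,\hat e_t-e_t\rangle$. Then
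$$\|e_t\|\le\|\hat e_t\|+|G_t| .$$
The norm $\|e_t\|$ is determined by $\mathcal N$. By (13) and Lemma 1,
$$G_t=\mathbb E\Big[\big\langle\nu_t,\textstyle\sum_{u\ge t}\xi_u\big\rangle\,\Big|\,\mathcal N\Big].$$

The vector $\nu_t$ is $\mathcal F_t$-measurable and has norm at most $1$. Given $\mathcal F_t$, the futures of the episodes are independent. Jensen's inequality and (6) thus give $\mathbb EG_t^2\le H^2/(4n)$.

By Markov's inequality, with probability at least $0.99$,
$$\sum_t\eta_t^2\big(G_{t^-}^2+G_t^2+G_{t^+}^2\big)\le75\zeta .$$
Together with (19), this gives $\Gamma\lesssim\hat\Gamma+\zeta$.

**Step 6: Combine the bounds.** All eight events hold with probability at least $0.92$. On their intersection with $\mathcal E$, equations (14) and (16)–(18) and Step 5 give
$$(\hat L-L)^2\lesssim\Lambda(\hat\Gamma+\zeta)/n .$$
This is at most $\hat w^2$ for a sufficiently large universal $C_0$. ∎

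## Appendix D. Proof of Theorem 3

In this appendix, the constants in $\lesssim$ may depend on $\tau$.

For each multiple $u$ of $\tau$ with $0<u<H$, put
$$p_u=\frac n{4\tau(n+2|\mathcal S_u|)},$$
and put $p_u=0$ for all other $u$. Let $t_{j+1}$ be the first $t>t_j$ with $\sum_{t_j<u\le t}p_u\ge3\Lambda$, or $H$ if there is no such $t$. All cut points below $H$ are multiples of $\tau$.

**Step 1: Show that the test passes.** Suppose $p_u>0$. Condition on $\mathcal F_{u-\tau}$, and let $f$ be an $\mathcal F_{u-\tau}$-measurable vector with $\bar\Pi f=0$. Let $P_i$ be the conditional law of $s_u^i$. We have
$$n\|f-\Pi_uf\|^2=\sum_{i<i'}(f^i-f^{i'})^2\sum_{s\in\mathcal S_u}\frac{\mathbf 1\{s_u^i=s_u^{i'}=s\}}{N(s)} .$$

Given that episodes $i$ and $i'$ are at $s$, the mean of $N(s)$ is at most $2+\sum_lP_l(s)$. By Jensen's inequality and Cauchy–Schwarz, the inner sum has conditional mean at least
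$$\sum_s\frac{P_i(s)P_{i'}(s)}{2+\sum_lP_l(s)}\ge\frac{\big(\sum_s\sqrt{P_i(s)P_{i'}(s)}\big)^2}{2|\mathcal S_u|+n}\ge\frac1{4(2|\mathcal S_u|+n)} .$$
The last step uses $\sum_s\min\{P_i(s),P_{i'}(s)\}\ge1/2$. Since $\sum_{i<i'}(f^i-f^{i'})^2=n^2\|f\|^2$,
$$\mathbb E\big[\|f-\Pi_uf\|^2\,\big|\,\mathcal F_{u-\tau}\big]\ge\tau p_u\|f\|^2 .$$

Let $f'=\Pi_u\cdots\Pi_{u-\tau+1}f$. By Pythagoras, $\|f\|^2-\|f'\|^2$ is the sum of the squared lengths of the $\tau$ projection steps. Since $f'$ lies in the range of $\Pi_u$,
$$\|f\|^2-\|f'\|^2\ge\frac{\|f-f'\|^2}\tau\ge\frac{\|f-\Pi_uf\|^2}\tau .$$
Hence $\mathbb E[\|f'\|^2|\mathcal F_{u-\tau}]\le(1-p_u)\|f\|^2$.

Iterate this over a tested block, and sum over an orthonormal basis of the mean-zero vectors. The squared norm in (5) then has expectation at most $ne^{-3\Lambda}$. Markov's inequality and a union bound give
$$\mathbb P(\mathcal E^c)\le n^3H^3e^{-3\Lambda}<0.01 .$$

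**Step 2: Bound the block lengths.** Let $m_j=t_{j+1}-t_j$. Let $q_j$ be the number of $u\in(t_j,t_{j+1}]$ with $p_u>0$, and let $S_j$ be the total size of those $q_j$ layers. Then $q_j\le m_j\le\tau(q_j+1)$ and $\sum_jS_j\le S$.

Within a block, $\sum_up_u\le4\Lambda$. Cauchy–Schwarz over the positive $p_u$ gives
$$q_j^2\le\Big(\sum_up_u\Big)\Big(\sum_u\frac1{p_u}\Big)\le16\tau\Lambda\Big(q_j+\frac{2S_j}n\Big).$$
Using also $m_j\le H$, we obtain
$$m_j^2\lesssim\Lambda\Big(m_j+\frac{S_j}n\Big),\qquad m_j\lesssim\Lambda(1+T).\tag{20}$$

Let $M_t$ be the total length of the blocks within distance $3$ of the block containing $t$. We claim that
$$\sum_{t<k}M_t\lesssim\Lambda^2k\ell_\star.\tag{21}$$
If $T\ge k$, then $\ell_\star=1+T$, and the claim follows from the second bound in (20).

If $T<k$, then $T<H$, so $S/n=T^2$ and $k\ell_\star=k+T^2$. Let $j^*$ index the block containing $k-1$. Using $m_im_j\le(m_i^2+m_j^2)/2$,
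$$\sum_{t<k}M_t\le7\sum_{j\le j^*+3}m_j^2 .$$
The blocks with $j<j^*$ have total length at most $k$. By the first bound in (20), they contribute $\lesssim\Lambda(k+T^2)$. By the second bound, the at most four other blocks contribute $\lesssim\Lambda^2(1+T)^2$. This proves (21).

**Step 3: Bound $\hat\Gamma$.** From two states of a layer, the state laws after $d$ steps are within total variation distance $2^{-\lfloor d/\tau\rfloor}$. So $V$ varies by at most $2\tau$ within a layer, and $|\xi_t|\le3\tau$. Since $|e_t|\le2\tau$, it follows that $\mathbb E\|D_t\|^2\lesssim|I_t|$.

Split the sum (13) at $u=t^+$. By Lemma 1, the terms with $u<t^+$ form a conditional expectation in the empirical chain. Their sum therefore has expected squared norm at most
$$\mathbb E\Big(\sum_{t\le u<t^+}\xi_u\Big)^2\lesssim|I_t| .$$

On $\mathcal E$, inequality (8) shows that the remaining terms differ from $\bar\Pi\sum_{u\ge t^+}\xi_u$ by at most $H/n$ in norm. By (6), that vector has expected squared norm at most $H^2/(4n)$. Therefore
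$$\mathbb E\big[\|\hat e_t\|^2\mathbf 1_{\mathcal E}\big]\lesssim|I_t|+H^2/n .$$

Apply this at $t^-$, $t$ and $t^+$, recalling that $\hat e_H=0$. Each window involved has length at most $M_t$. By (21),
$$\mathbb E[\hat\Gamma\mathbf 1_{\mathcal E}]\lesssim\eta^2\sum_{t<k}M_t+\frac{KH^2}n\lesssim\eta^2k\Big(\Lambda^2\ell_\star+\frac{H^2}n\Big).$$

**Step 4: Combine the bounds.** By Markov's inequality, $\hat w\mathbf 1_{\mathcal E}\lesssim\Lambda^{3/2}\varepsilon_\star$ with probability at least $0.99$. By Step 1 and Theorem 2, with probability at least $0.88$ this bound holds, the test passes, and $|\hat L-L|\le\hat w$. On that event,
$$0\le U-L\le2\hat w\lesssim\Lambda^{3/2}\varepsilon_\star .\qquad∎$$
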